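# Learning Partitions: The Optimal Tradeoff Between Queries, Rounds and Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a hidden partition of $n$ elements into at most $k$ classes with $r$ rounds of pairwise same-set queries. Black, Mazumdar and Saha showed that, for $k\ge r+2$, the deterministic query complexity is $n^{1+\frac1{2^r-1}}k^{1-\frac1{2^r-1}}$ up to a factor $O(r)$. We improve both of their bounds, and determine the complexity up to an *additive* $O(nk)$ for all $n,k,r$. This closes the gap in $r$ and gives the exact leading constant when $r$ is fixed and $r+2\le k=o(n)$.

We then extend the tradeoff to randomized algorithms with any error probability $\delta\le1/3$. Chakrabarty, Dudeja and Saulpic recently showed that three rounds and $O(nk\log n)$ queries suffice for polynomially small error. For all $r\ge3$, $k\ge2r$ and $\delta$, we determine the query complexity up to an absolute constant factor. It is $\Theta(nk)$ while $\ln(1/\delta)\le n(k/n)^{8/2^r}$. It then grows as a power of $\ln(1/\delta)$, and it meets the deterministic complexity at $\ln(1/\delta)=n(k/n)^{3/(2^r-1)}$.

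## 1 Introduction

In partition learning, a set $U$ of $n$ elements is divided into at most $k$ unknown classes. An algorithm must recover the classes from *same-set queries*, each of which tells whether two given elements are in the same class. The problem models clustering and entity resolution with human feedback [DKMR14, MS17]. Human answers are slow, so queries are submitted in batches, called *rounds*, and each batch may depend on the answers to earlier ones. Reyzin and Srivastava [RS07] solve the problem with $O(nk)$ queries in $k-1$ rounds, and $\Omega(nk)$ queries are needed however many rounds are allowed [DKMR14, MS17, LM22].

**Deterministic learning in few rounds.** Put $\varepsilon=\varepsilon(r)=1/(2^r-1)$. Black, Mazumdar and Saha [BMS25] gave a deterministic $r$-round algorithm with at most $8n^{1+\varepsilon}k^{1-\varepsilon}$ queries. They also proved a lower bound of $\Omega(\frac1r n^{1+\varepsilon}k^{1-\varepsilon})$, under the assumption $k\ge r+2$ made in their proof. *Which of the two bounds is the truth?*

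We show that each of them is off by a factor of order $r$ in some range of $k$. We give an explicit formula for the complexity, with additive error $O(nk)$.

**Trading queries for confidence.** Extending the lower bound to randomized algorithms was left open in [BMS25]. Chakrabarty, Dudeja and Saulpic [CDS26] proved that it extends for two rounds and fails for three, where $O(nk\log n)$ queries suffice with high probability. Thus, from three rounds on, error $0$ and error $1/\mathrm{poly}(n)$ can have polynomially different costs. *How small must the error be for the deterministic lower bound to hold, and what is the cost before that point?*

We answer both parts up to absolute constants. Our optimal algorithm uses randomness only in its first two rounds.

**Organization.** Section 1.1 states the results. Section 2 proves the lower bounds. The randomized one is the hardest part of the paper and is outlined in Section 2.1. Sections 3 and 4 give the deterministic and randomized algorithms.

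### 1.1 Results

Throughout, $2\le k\le n$, the algorithm knows $k$, and a *$k$-partition* has at most $k$ classes. Constants in $O,\Omega,\Theta$ are absolute unless stated otherwise.

#### 1.1.1 Deterministic Algorithms

Let $D(n,k,r)$ be the least worst-case number of queries of a deterministic $r$-round algorithm that learns every $k$-partition. Write $w_t=2^{r-t}$, so that $w_1+\dots+w_r=2^r-1$. For $k\ge r+2$, define

$$F(n,k,r)=\frac{2^r-1}{2}\,\max_{\ell_1+\dots+\ell_{r-1}\le k-3}\Big(n^{2^r}\prod_{t=1}^{r-1}(\ell_t/w_t)^{w_t}\Big)^{\varepsilon},\tag{1}$$

where the $\ell_t$ are positive integers. For $k\le r+1$, define $F=0$.

**Theorem 1.1 (Deterministic upper bound).** For all $r\ge1$, we have $D(n,k,r)\le F(n,k,r)+(k-1)n-\binom k2$.

**Theorem 1.2 (Deterministic lower bound).** For all $r\ge1$, we have $D(n,k,r)\ge F(n,k,r)-\frac32nk$.

Evaluating (1) gives the following.

**Corollary 1.3.** Let $k\ge r+2$.

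1. $D(n,k,r)=\Theta\big(nk+n^{1+\varepsilon}(k-r-1)^{1-\varepsilon}\big)$.
2. If $r\ge2$ is fixed and $k=o(n)$, then $D=(1+o(1))F$. If also $k\to\infty$, then
$$D=(c_r+o(1))\,n^{1+\varepsilon}k^{1-\varepsilon},\qquad c_r=\frac{2^r-1}{2(2^r-2)^{1-\varepsilon}}.$$

For $k\ge2r$, item 1 removes the factor $1/r$ from the lower bound of [BMS25]. For $k=r+2$ and large $n$, it improves their upper bound by a factor of order $r$. The constants $c_2\approx0.945$, $c_3\approx0.753$ and $c_r\to1/2$ replace their constant $8$. The leading constant remains open when $F$ is of order $nk$.

#### 1.1.2 Randomized Algorithms

Let $R_\delta(n,k,r)$ be the least $q$ for which some randomized $r$-round algorithm, on every $k$-partition, makes at most $q$ queries and errs with probability at most $\delta$. This also covers always-correct algorithms that exceed their budget with probability $\delta$, since they can be stopped at the budget.

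For $r\ge3$ and $0<\delta\le1/3$, put $L=\ln(1/\delta)$ and $\theta=8/2^r$, and define

$$u=\max\left\{1,\ \min\left\{\Big(\frac nk\Big)^{\varepsilon},\ \Big(\frac Ln\Big(\frac nk\Big)^{\theta}\Big)^{\frac1{5-\theta}}\right\}\right\}.\tag{2}$$

Note that $\theta\le1$ and $\varepsilon=\theta/(8-\theta)$.

**Theorem 1.4 (Randomized upper bound).** For all $r\ge3$ and $0<\delta\le1/3$, we have $R_\delta(n,k,r)=O(unk)$. The algorithm either returns the correct partition or reports failure.

**Theorem 1.5 (Randomized lower bound).** For all $r\ge3$, $k\ge2r$ and $0<\delta\le1/3$, we have $R_\delta(n,k,r)=\Omega(unk)$.

So for $k\ge2r$ there are three regimes.

| Range of $L=\ln(1/\delta)$ | Order of $R_\delta(n,k,r)$ |
|---|---|
| $L\le n^{1-\theta}k^{\theta}$ | $nk$ |
| $n^{1-\theta}k^{\theta}\le L\le n^{1-3\varepsilon}k^{3\varepsilon}$ | $nk\,\big(L/(n^{1-\theta}k^\theta)\big)^{1/(5-\theta)}$ |
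| $L\ge n^{1-3\varepsilon}k^{3\varepsilon}$ | $n^{1+\varepsilon}k^{1-\varepsilon}$ |

For example, $O(nk)$ queries achieve error $\exp(-\sqrt{nk})$ in four rounds and $\exp(-n^{3/4}k^{1/4})$ in five. When $n/k\to\infty$, these exponents have optimal order. With three rounds and error $1/\mathrm{poly}(n)$, the complexity is $\Theta(nk+nk^{3/4}\log^{1/4}n)$, compared with $O(nk\log n)$ in [CDS26].

If the constant may depend on $r$, the proof of Theorem 1.5 covers every $k\ge r+3$. For $k\le r+1$ the answer is $\Theta(nk)$. We do not settle the randomized case $k=r+2$.

**Subset queries.** A weak or strong subset query of size at most $s$, in the sense of [BMS25], can be answered from $\binom s2$ pair queries in the same round. Our lower bounds, divided by $s^2$, therefore hold for those queries as well.

### 1.2 Additional Related Work

The exponent $1+1/(2^r-1)$ and the use of Turán's theorem go back to parallel maximum finding [Val75, HH80], where random sampling also saves rounds [Rei85]. Devanny, Goodrich and Jetviroj [DGJ16] learn partitions in $O(k+\log\log n)$ rounds of $n$ queries each.

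Our deterministic algorithm combines the blocks of [BMS25] with the pivots of [RS07]. Our deterministic adversary is that of [BMS25], with unequal numbers of new classes per round and with a bound of Alon, Kahn and Seymour [AKS87] in place of repeated applications of Turán's theorem.

Sampling to find the large classes is the idea of the algorithm in [CDS26]. Their two-round lower bound plants a random pair inside a random small set, as our last step does. The main new ingredients here are Lemmas 2.4 and 4.1, which measure how much progress two rounds can make at a given confidence.

## 2 Lower Bounds for Pair Queries

Fix a deterministic algorithm. Let $Q_t(\mathcal P)$ be its queries in round $t$ on input $\mathcal P$, and let $G_t(\mathcal P)$ be the graph on $U$ formed by the queries of rounds $1,\dots,t$. An element is *$t$-free* for $\mathcal P$ if all its queries in $G_t(\mathcal P)$ are answered "no". Every element is $0$-free.

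Our first tool is the consistency argument behind the Carving Lemma of [BMS25].

**Lemma 2.1 (Carving).** Let all elements of $T$ be $(t-1)$-free for $\mathcal P$. Form $\mathcal P'$ by removing $T$ from the classes of $\mathcal P$ and dividing $T$ into new classes, each independent in $G_t(\mathcal P)$. Then $Q_i(\mathcal P')=Q_i(\mathcal P)$ for $i\le t$, and all elements of $T$ are $t$-free for $\mathcal P'$. The answers in the first $t$ rounds do not depend on which such division of $T$ is used.

*Proof.* A pair disjoint from $T$ has the same answer under $\mathcal P$ and $\mathcal P'$. An edge of $G_t(\mathcal P)$ meeting $T$ has answer "no" under $\mathcal P'$. If it was asked before round $t$, it also has answer "no" under $\mathcal P$. By induction on the round, the two runs agree through round $t-1$, so they also ask the same queries in round $t$. All claims follow. ∎

The second tool is a weak form of a theorem of [AKS87]. Section 2.4 gives the short proof.

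**Lemma 2.2.** Let $\ell\ge1$ be an integer. A graph with $m\ge1$ vertices and $e$ edges has a set $S$ of at least $\ell m^2/(2e+\ell m)$ vertices that induces an $\ell$-colorable graph with at most $(\ell-1)|S|$ edges.

**Warm-up: proof of Theorem 1.2.** We may assume $k\ge r+2$. Fix a correct algorithm, and let $\ell_1,\dots,\ell_{r-1}$ attain the maximum in (1). Start with $\mathcal P_0=\{U\}$, $S_0=U$ and $\ell_0=1$.

For $t=1,\dots,r-1$, apply Lemma 2.2 with $\ell_t$ colors to $G_t(\mathcal P_{t-1})[S_{t-1}]$, obtaining $S_t$. Form $\mathcal P_t$ by turning the color classes of $S_t$ into new classes. By Lemma 2.1, the elements of $S_t$ are $t$-free for $\mathcal P_t$, and $Q_t(\mathcal P_{t-1})=Q_t(\mathcal P_{r-1})$.

Write $q_t=|Q_t(\mathcal P_{r-1})|$ and $n_t=|S_t|$. For $t\le r$, the graph $G_t(\mathcal P_{t-1})[S_{t-1}]$ has $e_t\le q_t+(\ell_{t-1}-1)n$ edges. So for $t<r$, Lemma 2.2 gives

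$$a_t:=\ell_tn_{t-1}^2/n_t\le2e_t+\ell_tn.\tag{3}$$

The partition $\mathcal P_{r-1}$ has at most $k-2$ classes. Suppose two elements $x,y\in S_{r-1}$ were not adjacent in $G_r(\mathcal P_{r-1})$. We could make $\{x,y\}$ one new class or two new singletons, and by Lemma 2.1 these two $k$-partitions would produce the same answers. Hence $S_{r-1}$ is a clique, and (3) also holds for $t=r$ if we set $\ell_r=n_r=1$.

The product $\prod_{t\le r}(n_{t-1}^2/n_t)^{w_t}$ telescopes to $n^{2^r}$. Summing (3) and applying the weighted AM–GM inequality gives

$$2\sum_{t=1}^rq_t+3nk\ \ge\ \sum_{t=1}^ra_t\ \ge\ (2^r-1)\prod_{t=1}^r(a_t/w_t)^{\varepsilon w_t}\ =\ 2F.\qquad∎$$

### 2.1 Proof Overview

For Theorem 1.5 the input must be drawn in advance, but it only has to defeat the algorithm with probability greater than $e^{-L}$. A random choice imitates one carving step of size $m$ with probability $e^{-O(m)}$. The carved sets shrink quickly, and we can afford this from round three on. The first two rounds need a different idea.

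Suppose the budget is about $vnk$. We use two layers of classes as decoys. Level 1 has about $n/v$ elements, and level 2 has about $\sigma n/v$, for a parameter $\sigma\le1$. The set $T$ that we want to hide is a random subset of level 2.

After one round, a typical level-2 element could just as well have been in level 1. The algorithm cannot spend much on every level-1 element, so this element gets only $O(v^2)$ "yes" answers in round two. If $T$ has density about $1/v^2$ in level 2, most of its $M\approx\sigma n/v^3$ elements therefore receive no "yes" from another element of $T$.

We must also ensure that splitting off $T$ changes no answer in round one. Only an $O(\sigma)$ fraction of level 2 receives a "yes" in that round, and $T$ avoids those elements with probability $e^{-O(\sigma M)}$. So about $M$ elements stay free at a cost of only $\sigma M$ in the exponent. This saving produces the middle regime.

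### 2.2 Proof of Theorem 1.5

We use two lemmas. The first is the known adaptive bound (see [DKMR14, MS17]), which Section 2.4 proves in the form we need. The second is proved in Section 2.3.

**Lemma 2.3.** $R_{1/3}(n,k,r)=\Omega(nk)$ for every $r$.

**Lemma 2.4 (Two-Round Lemma).** Let $\ell\ge1$ be an integer with $3\ell+1\le k$. Let $v\ge1$ and $0<\sigma\le1$, and suppose $M:=10^{-8}\sigma n/v^3\ge500$. There is a distribution on pairs $(\mathcal P,T)$, where $\mathcal P$ is a $(3\ell+1)$-partition and $T\subseteq U$, with the following property. For every deterministic algorithm making at most $vn\ell$ queries on every $k$-partition, with probability at least $\frac14e^{-\sigma M}$:

1. $|T|\le11M$, and
2. at least $M/4$ elements of $T$ are $2$-free for $\mathcal P$.

**Parameters.** Let $\ell=\lfloor(k-r+1)/4\rfloor$. Since $k\ge2r\ge r+3$, we have $\ell\ge1$ and $\ell\ge k/16$. Put $q=\max\{R_\delta,n\ell\}$ and $v=q/(n\ell)\ge1$. By Lemma 2.3, $q=O(R_\delta)$, so it suffices to prove $v=\Omega(u)$. Define

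$$M=500\,\ell\,(q/\ell^2)^{1-\theta/2}\ge500,\qquad\sigma=10^8Mv^3/n.$$

Then

$$\sigma=5\cdot10^{10}\,v^{4-\theta/2}(\ell/n)^{\theta/2},\qquad\sigma M=2.5\cdot10^{13}\,n\,v^{5-\theta}(\ell/n)^\theta.\tag{4}$$

If $\sigma>1$, then $v=\Omega((n/\ell)^\varepsilon)$ and we are done. So assume $\sigma\le1$. Put $m_2=\lceil M/4\rceil$, and for $3\le t\le r-1$ put

$$\ell_t=\lceil2^{2-t}\ell\rceil\le\ell,\qquad m_t=\lceil\ell_tm_{t-1}^2/(20q)\rceil.$$

**Claim 2.5.** We have $n\ge m_2\ge\dots\ge m_{r-1}\ge80\sqrt q$ and $6\sum_{t=3}^{r-1}m_t\le\sigma M$.

*Proof.* First, $m_2\le M\le n$. If $m_{t-1}\le n$, then $\ell_tm_{t-1}\le q$, so $m_t\le\lceil m_{t-1}/20\rceil\le m_{t-1}$.

Let $y_t=\ell m_t/(20\cdot2^tq)$. The definitions give $y_t\ge y_{t-1}^2$ and $y_2\ge\ell M/(320q)\ge(\ell^2/q)^{\theta/2}$. Since $2^{r-3}=1/\theta$, we get $y_{r-1}\ge\ell/\sqrt q$, and hence $m_{r-1}\ge80\sqrt q$.

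The sum is empty if $r=3$. Otherwise all $m_t$ are at least $80$, so $m_t\le m_{t-1}/2$ and

$$m_3\le\ell M^2/(10q)\le M^2/n\le10^{-8}\sigma M.$$

The sum is at most $2m_3$. ∎

**Construction of the hard distribution.**

1. Draw $(\mathcal P_2,T_2)$ from Lemma 2.4.
2. For $t=3,\dots,r-1$, draw $m_t$ independent uniform pairs $(x,a)\in T_{t-1}\times[\ell_t]$. Let $T_t$ be the set of drawn elements. Form $\mathcal P_t$ from $\mathcal P_{t-1}$ by opening $\ell_t$ new classes and moving each drawn $x$ to the $a$-th one. If $x$ is drawn more than once, use its first draw.
3. Draw $x,y\in T_{r-1}$ independently and uniformly. According to a fair coin, make $\{x,y\}$ one new class or two new singletons.

If $T_2=\emptyset$ or $x=y$, output $\{U\}$ instead. Since $\sum_{t=3}^{r-1}\ell_t<\ell+r-3$, the output has at most $(3\ell+1)+(\ell+r-4)+2\le k$ classes.

**The error probability.** By averaging over the coins, some deterministic $r$-round algorithm with at most $q$ queries errs with probability at most $\delta$ on this distribution. Fix it. Let $\mathcal E_t$ be the event that $|T_t|\le44m_t$ and that $T_t$ contains $m_t$ elements that are $t$-free for $\mathcal P_t$. Lemma 2.4 gives $\Pr[\mathcal E_2]\ge\frac14e^{-\sigma M}$.

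**Claim 2.6.** For $3\le t\le r-1$, we have $\Pr[\mathcal E_t\mid\mathcal E_{t-1}]\ge e^{-6m_t}$.

*Proof.* Fix $(\mathcal P_{t-1},T_{t-1})$ satisfying $\mathcal E_{t-1}$, and write $m=m_{t-1}$ and $G=G_t(\mathcal P_{t-1})$. Let $Z$ be the set of $(t-1)$-free elements of $T_{t-1}$ with degree at most $4q/m$ in $G$. Since $G$ has at most $q$ edges, $|Z|\ge m/2$.

Call a draw $(x,a)$ *admissible* if $x\in Z$, $x$ has not been drawn before, and no earlier draw $(y,a)$ has $y$ adjacent to $x$. An admissible draw rules out at most $\ell_t+4q/m\le5q/m$ pairs. Each draw is preceded by fewer than $\ell_tm^2/(20q)$ others.

So if all earlier draws were admissible, at least $\ell_tm/2-\ell_tm/4$ of the at most $44\ell_tm$ possible pairs are admissible. Hence all draws are admissible with probability at least $176^{-m_t}\ge e^{-6m_t}$. In that case $|T_t|=m_t$, and Lemma 2.1 gives $\mathcal E_t$. ∎

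Now fix $(\mathcal P_{r-1},T_{r-1})$ satisfying $\mathcal E_{r-1}$, and let $m=m_{r-1}\ge80\sqrt q$. The final elements $x,y$ are distinct, $(r-1)$-free and non-adjacent in $G_r(\mathcal P_{r-1})$ with probability at least

$$\frac{m^2-m-2q}{(44m)^2}\ge\frac1{2\cdot44^2}.$$

When this happens, Lemma 2.1 shows that both outcomes of the coin give the same answers, so the algorithm errs on at least one of them. Together with Claims 2.5 and 2.6, this yields

$$\delta\ \ge\ \tfrac14e^{-\sigma M}\cdot e^{-\sigma M}\cdot\frac1{4\cdot44^2}\ \ge\ e^{-2\sigma M-11}\ \ge\ e^{-3\sigma M}.$$

The last step uses $\sigma M\ge11$, which follows from (4) and $\theta\le1$. Thus $L\le3\sigma M$, and (4) gives

$$v=\Omega\Big(\big((L/n)(n/\ell)^\theta\big)^{1/(5-\theta)}\Big).$$

As $\ell\le k$ and $v\ge1$, we conclude that $v=\Omega(u)$. ∎

### 2.3 The First Two Rounds: Proof of Lemma 2.4

Put $q=vn\ell$, $p=1/(100v\ell)$, $\Delta=10^4v^2$ and $\rho=1/(100\Delta)$. Note that $qp=n/100$.

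**Construction of $\mathcal P$ and $T$.** Label the elements independently. For each $a\in[\ell]$, an element gets the level-1 label $(1,a)$ with probability $p$ and the level-2 label $(2,a)$ with probability $\sigma p$. With the remaining probability it gets label $0$. Let $\mathcal P^*$ be the partition by labels, and let $S$ be the set of level-2 elements. Its expected size is

$$s=\sigma p\ell n=\sigma n/(100v),\qquad\text{and}\qquad\rho s=M.$$

Put each element of $S$ into $T$ independently with probability $\rho$. Obtain $\mathcal P$ by changing the label of each element of $T$ from $(2,a)$ to $(3,a)$.

**The run on $\mathcal P^*$.** Run the algorithm on $\mathcal P^*$. Call $x\in S$

- *exposed* if it gets a "yes" in round one;
- *heavy* if it is not exposed and gets more than $\Delta$ "yes" answers in round two;
- *good* otherwise.

The first round is fixed in advance, so

$$\mathbb E[\#\text{exposed}]\le2q\ell(\sigma p)^2=\sigma s/50.\tag{5}$$

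**Claim 2.7.** $\mathbb E[\#\text{heavy}]\le2s/25$.

*Proof.* For $x\in U$, consider the input obtained from $\mathcal P^*$ by making $x$ a singleton. Let $H_x$ be the set of elements queried with $x$ in round two on that input. Whenever $x$ gets only "no" answers in round one on $\mathcal P^*$, its second-round partners on $\mathcal P^*$ are exactly $H_x$.

Let $I_x$ be the indicator that at most $\ell/2$ first-round partners of $x$ are in level 1. Neither $H_x$ nor $I_x$ depends on the label of $x$. If $x$ has $d_x$ first-round partners, Markov's inequality gives $\Pr[I_x=0]\le2pd_x$. Therefore

$$\sum_x\Pr[I_x=0]\le4qp=n/25.\tag{6}$$

Condition on all labels except that of $x$. If $I_x=1$, at least $\ell/2$ level-1 labels appear on no first-round partner of $x$. With probability at least $p\ell/2$, $x$ receives one of them, and it then takes part in $|H_x|$ second-round queries. The second-round degrees always sum to at most $2q$, so

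$$\frac{p\ell}2\sum_x\mathbb E\big[I_x|H_x|\big]\le2q.\tag{7}$$

Under the same conditioning, $x$ can be heavy only if it receives a level-2 label that occurs more than $\Delta$ times in $H_x$. There are at most $\min\{\ell,|H_x|/\Delta\}$ such labels, each of probability $\sigma p$. By (6) and (7),

$$\mathbb E[\#\text{heavy}]\le\sigma p\ell\cdot\frac n{25}+\frac{\sigma p}\Delta\cdot\frac{4q}{p\ell}=\frac s{25}+\frac{400v^2s}\Delta=\frac{2s}{25}.\qquad∎$$

By (5) and Claim 2.7, the expected number of exposed or heavy elements is at most $s/10$. Consider the conditions

$$0.9s\le|S|\le1.1s,\qquad\#\text{exposed}+\#\text{heavy}\le0.4s,\qquad\#\text{exposed}\le\sigma s/5.$$

The first fails with probability at most $100/s\le0.1$, by Chebyshev's inequality. The other two fail with probability at most $0.25$ and $0.1$, by Markov's inequality. So all three hold with probability at least $1/2$. Fix such a labeling. It has at least $s/2$ good elements.

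**Choosing $T$.** With probability at least $(1-\rho)^{\sigma s/5}\ge e^{-\sigma M}$, the set $T$ contains no exposed element. Condition on this. The other elements of $S$ still join $T$ independently with probability $\rho$, and we have three bounds.

- Since $\mathbb E|T|\le1.1M$, we have $|T|>11M$ with probability at most $0.1$.
- The number of good elements in $T$ is binomial with mean $\mu\ge M/2\ge250$. By Chebyshev's inequality, it is below $0.4M$ with probability at most $25/\mu\le0.1$.
- Call a good element of $T$ *spoiled* if one of its second-round "yes" partners on $\mathcal P^*$ is also in $T$. The expected number of spoiled elements is at most $1.1s\Delta\rho^2=0.011M$. It exceeds $0.1M$ with probability at most $0.11$.

So with conditional probability at least $1/2$, we have $|T|\le11M$ and $T$ contains at least $0.3M$ good unspoiled elements.

Passing from $\mathcal P^*$ to $\mathcal P$ only turns "yes" answers between $T$ and $S\setminus T$ into "no". As $T$ has no exposed element, the first-round answers are unchanged, and so are the second-round queries. Hence every good unspoiled element of $T$ is $2$-free for $\mathcal P$. The total probability is at least $\frac12\cdot e^{-\sigma M}\cdot\frac12$. ∎

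### 2.4 Deferred Proofs

#### 2.4.1 Large Colorable Subgraphs

**Proof of Lemma 2.2.** Order the vertices at random, and let $S$ consist of those with fewer than $\ell$ earlier neighbors. Then $S$ spans at most $(\ell-1)|S|$ edges, and greedy coloring uses at most $\ell$ colors on it. A vertex of degree $d$ lies in $S$ with probability $\min\{1,\ell/(d+1)\}\ge\ell/(d+\ell)$. By convexity, $\mathbb E|S|\ge m\ell/(2e/m+\ell)$. ∎

#### 2.4.2 The Adaptive Bound

**Proof of Lemma 2.3.** At least one query is always needed, so assume $n\ge4$. Let $h=\min\{k-1,\lfloor(n-1)/3\rfloor\}\ge k/6$, and suppose an algorithm makes at most $nh/200$ queries. Let $\mathcal P$ be given by independent uniform labels in $[h]$. Choose $x\in U$ uniformly, and form $\mathcal P^x$ by making $x$ a singleton.

Run the algorithm on both inputs with the same coins, listing the queries of each round in a fixed order. Consider three bad events.

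- $\mathcal P=\mathcal P^x$. This has probability $(1-1/h)^{n-1}\le e^{-3}<1/20$.
- In the run on $\mathcal P$, $x$ occurs in more than $h/10$ queries. This has probability at most $1/10$, by Markov's inequality.
- One of the first $\lfloor h/10\rfloor$ partners of $x$ in the run on $\mathcal P^x$ has the label of $x$. That run does not depend on this label, so the probability is at most $1/10$.

If none occurs, the inputs differ but the runs coincide. The two error probabilities therefore sum to at least $3/4$, so one of them exceeds $1/3$. ∎

## 3 Low-Round Deterministic Algorithm

A *block step* on a set $X$ with $g$ blocks splits $X$ into $g$ blocks, possibly empty, whose sizes differ by at most one. It queries all pairs inside each block and keeps one *representative* of each class in each block. Each element has fewer than $|X|/g$ partners, so the step makes at most $|X|^2/(2g)$ queries. It leaves at most $kg$ representatives.

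The algorithm of [BMS25] iterates block steps. We add the following observation. A block step leaves many representatives only if some block contains many classes. The representatives of that block can then serve as pivots, which removes their classes for good. So the rounds share a single budget of $k$ classes, exactly as in (1).

> **Algorithm 1** (for $k\ge r+2$). Put $z=2F(n,k,r)/(2^r-1)$.
>
> 1. Let the pivot set $\Pi_1$ consist of one arbitrary element, and let $X_0=U\setminus\Pi_1$.
> 2. For $t=1,\dots,r$, as long as $X_{t-1}\ne\emptyset$:
>    - In one round, query all of $\Pi_t\times X_{t-1}$ and perform a block step on $X_{t-1}$ with $g_t=\lceil|X_{t-1}|^2/(w_tz)\rceil$ blocks.
>    - Discard the representatives that matched a pivot.
>    - Choose a block with the most surviving representatives. These form $\Pi_{t+1}$. The survivors in the other blocks form $X_t$.
> 3. Return the $k$-partition consistent with the answers.

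**Proof of Theorem 1.1.** If $k\le r+1$, use the algorithm of [RS07]: for $k-1$ rounds, compare one unclassified element with all other unclassified elements. Whatever remains is a single class. The cost is at most $\sum_{i=1}^{k-1}(n-i)=(k-1)n-\binom k2$.

Now let $k\ge r+2$ and run Algorithm 1.

*Query complexity.* The block step of round $t$ costs at most $w_tz/2$, so all block steps together cost at most $F$. The pivots lie in distinct classes, and the $i$-th pivot is compared with at most $n-i$ elements. If there is a $k$-th pivot, we omit its queries, since an element matches it exactly when it matches no other pivot. So the pivots cost at most $(k-1)n-\binom k2$.

*Correctness.* After round $t$, every element is known to share a class with a specific element of $\Pi_1\cup\dots\cup\Pi_{t+1}\cup X_t$. Also, $\Pi_{t+1}\cup X_t$ avoids the classes of $\Pi_1\cup\dots\cup\Pi_t$. The partition is therefore determined if some $X_t$ is empty. It is also determined if $|\Pi_1\cup\dots\cup\Pi_r|\ge k-1$, since then $\Pi_{r+1}\cup X_r$ lies in one class.

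Suppose neither happens, and write $n_t=|X_t|\ge1$ and $\ell_t=|\Pi_{t+1}|\ge1$. Then $\ell_1+\dots+\ell_{r-1}\le k-3$. The choice of the pivot block gives

$$n_t\le\ell_t(g_t-1)<\ell_tn_{t-1}^2/(w_tz),$$

and $X_r\ne\emptyset$ forces $g_r\ge2$. Thus

$$z<\frac{\ell_t}{w_t}\cdot\frac{n_{t-1}^2}{n_t}\quad(t<r),\qquad z<n_{r-1}^2.$$

Raise the $t$-th inequality to the power $w_t$ and multiply. This gives

$$z^{2^r-1}<n^{2^r}\prod_{t<r}(\ell_t/w_t)^{w_t}.$$

By (1), the right side is at most $z^{2^r-1}$, a contradiction. ∎

**Proof of Corollary 1.3.** Put $\kappa=k-r-1\ge1$ and $W=2^r-1$. We first show

$$\tfrac14n^{1+\varepsilon}\kappa^{1-\varepsilon}\le F\le2n^{1+\varepsilon}\kappa^{1-\varepsilon}.\tag{8}$$

The choice $\ell_t=\lceil\kappa2^{-t}\rceil$ has sum less than $\kappa+r-1=k-2$, so it is allowed in (1). It satisfies $\ell_t/w_t\ge\kappa/2^r$. Since $\varepsilon\sum_{t<r}w_t=1-\varepsilon$, the lower bound follows.

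Conversely, every allowed choice has $\ell_t\le\kappa$, so

$$F\le\tfrac12n^{1+\varepsilon}\kappa^{1-\varepsilon}\prod_{t=1}^r(W/w_t)^{w_t/W}.$$

The product is at most $4$, because $W/w_t\le2^t$ and $\sum_ttw_t=2^{r+1}-r-2\le2W$. This proves (8).

Theorems 1.1 and 1.2 and Lemma 2.3 give $D=\Theta(F+nk)$, which proves item 1. For fixed $r$ and $k=o(n)$, (8) gives $nk=o(F)$, so $D=(1+o(1))F$. Finally, weighted AM–GM gives

$$\prod_{t<r}(\ell_t/w_t)^{w_t}\le\Big(\frac{k-3}{W-1}\Big)^{W-1}.$$

As $k\to\infty$, the choice $\ell_t=\lfloor(k-3)w_t/(W-1)\rfloor$ attains this up to a factor $1+o(1)$. Substituting in (1) gives $c_r$. ∎

## 4 Low-Round Randomized Algorithm

As in [CDS26], we spend two rounds identifying the classes that a random sample hits. Two changes give the optimal dependence on $\delta$. First, we divide $U$ into about $L/k$ parts with independent samples, so that failure requires bad luck on aggregate over the parts. Second, round one shrinks both the sample and the part by block steps, so that round two can afford a larger sample.

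**Lemma 4.1 (Two-round compression).** Let $u\ge1$ and $k\le\Lambda\le n/u^3$. There is a two-round algorithm with $O(unk)$ queries that outputs a set $B\subseteq U$ and, for each element of $U$, an element of $B$ in the same class. With probability at least $1-e^{-\Lambda}$, we have $|B|\le7\sqrt{n\Lambda/u^3}$.

> **Algorithm 2.** Put $J=\lceil\Lambda/k\rceil$, $n'=\lceil nk/\Lambda\rceil$ and $s=\lceil\sqrt{u^3n'k}\,\rceil$. Split $U$ into $J$ nonempty parts of size at most $n'$. For all parts $V$ in parallel:
>
> 1. Let $Y$ be the set obtained from $s$ independent uniform samples of $V$.
> 2. *Round one.* Perform a block step on $V$ with $\lceil n'/(uk)\rceil$ blocks, and one on $Y$ with $\lceil u^2\rceil$ blocks.
> 3. *Round two.* Compare every representative of $V$ with every representative of $Y$. This reveals $C\cap V$ for each class $C$ that meets $Y$.
> 4. Add to $B$ one element of each such set $C\cap V$, and all *missed* elements of $V$, meaning those whose class does not meet $Y$.

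**Proof of Lemma 4.1.** We have $J\le2\Lambda/k$ and $u^3k\le n'\le2nk/\Lambda$.

*Query complexity.* In one part, round one costs at most $un'k/2+s^2/(2u^2)\le3un'k$. It leaves at most $2n'/u$ representatives of $V$ and at most $2u^2k$ of $Y$. So round two costs at most $4un'k$. Since $Jn'\le4n$, the total is $O(unk)$.

*Size of $B$.* There are at most $2^{kJ}\le e^{2\Lambda}$ ways to choose a collection of classes for each part. Fix one choice, and let $x_V$ be the number of elements of $V$ in the classes chosen for $V$. All these elements are missed with probability

$$\prod_V(1-x_V/|V|)^s\le\exp\Big(-\frac s{n'}\sum_Vx_V\Big).$$

By a union bound, with probability at least $1-e^{-\Lambda}$ the total number of missed elements is at most

$$3\Lambda n'/s\le3\Lambda\sqrt{n'/(u^3k)}\le5\sqrt{n\Lambda/u^3}.$$

The other elements of $B$ number at most $kJ\le2\Lambda\le2\sqrt{n\Lambda/u^3}$. ∎

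**Proof of Theorem 1.4.** By Theorem 1.1 and (8), a $k$-partition of at most $m$ elements, where $m\ge k$, can be learned deterministically in $j$ rounds with at most

$$3k^2(m/k)^{1+\varepsilon(j)}\tag{9}$$

queries. (If there are fewer than $k$ elements, query all pairs.) This proves the theorem when $u=(n/k)^\varepsilon$.

Otherwise, let $\Lambda=nu^{5-\theta}(k/n)^\theta$. By (2), $\Lambda\ge L$. We have $\Lambda\ge k$ because $u\ge1$ and $\theta\le1$. We also have $\Lambda\le n/u^3$, because

$$u^{8-\theta}\le(n/k)^{\varepsilon(8-\theta)}=(n/k)^\theta.$$

So Lemma 4.1 applies. After two rounds and $O(unk)$ queries, with probability at least $1-\delta$,

$$|B|\le m:=7\sqrt{n\Lambda/u^3}=7k\,(un/k)^{1-\theta/2}.$$

If $|B|>m$, report failure. Otherwise, learn the partition of $B$ deterministically in the remaining $r-2$ rounds. This determines the partition of $U$. Since $1+\varepsilon(r-2)=1/(1-\theta/2)\le2$, the cost (9) is at most $147\,unk$. ∎
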